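# Assortment Size, Horizon, and the Minimax Regret of Combinatorial Reinforcement Learning with Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which an agent offers at most $M$ of $N$ items and a user responds according to a $d$-dimensional multinomial logistic (MNL) model. Over $K$ episodes of length $H$, the best known regret bound charges $\tilde O(d\sqrt{HK})$ for learning the preferences. For bounded utilities, we reduce this term to
$$\tilde O\Big(\sqrt{dHK}+\frac{\sqrt{\min\{H,M\}}}{M}\sqrt{dHK\min\{d,\log N\}}\Big),$$
provided that declining is never strictly more valuable than every item. Without that proviso, the bound holds with the fraction replaced by one. For convex value classes, we also replace the metric entropy in the item-value term by $\log N$. In linear MDPs the algorithm runs in polynomial time, and we prove matching lower bounds for large $K$. The initial states are arbitrary but fixed in advance.

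## 1 Introduction

In *combinatorial reinforcement learning (RL) with preference feedback*, an agent shows an assortment to a user, who picks one item or declines. The response determines the reward and the next state. Lee and Oh (2025a) gave the first regret guarantee for this model. Their algorithm MNL-VQL has regret
$$\tilde O\Big(d\sqrt{HK}+\sqrt{d_\nu HK\log\mathcal N}+d^2H^2/\kappa+d_\nu H^5\log\mathcal N\log^2(\mathcal N\mathcal N_b)\Big).\tag{1}$$
Here $d_\nu$ and $\mathcal N$ are the generalized Eluder dimension and the size of the item-value class, $\mathcal N_b$ is the size of a bonus class, and $\kappa$ is the MNL curvature constant.

Neither the assortment size nor the number of items appears in the leading terms of (1). We show that both matter. In particular, larger assortments make preferences cheaper to learn, by an amount that depends on the horizon. The term linear in $d$ falls by a factor $M$ when $H=1$, but only by $\sqrt M$ once $H\ge M$.

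**Technical novelties.** A large assortment reveals much about utility differences among its items and little about their common level. We therefore measure uncertainty relative to a *pivot* item, chosen by a min–max rule inside value iteration. To learn these differences, the agent may offer a *hybrid* of two assortments. Both are nearly optimal for values that already include future bonuses, so the cost of mixing does not compound over the horizon.

The pivot needs a dimension-free confidence interval, and hence a design independent of the noise. We obtain one from a hierarchy of learners. Each seals half of its data for the next learner and plans with the estimates of the previous one.

Our contributions are the following.

- For general value classes, we improve the preference term in (1) as stated in the abstract. For convex classes we improve the item-value term too. Second-moment completeness is not needed (Theorem 5.1).
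- For linear MDPs, bounded utilities and large $K$, we determine the minimax regret jointly in both dimensions and in $N,M,H,K$, up to logarithmic factors (Theorems 5.2 and 5.3).

## 2 Related Work

**MNL bandits.** Chen et al. (2020) proved an upper bound $\tilde O(d\sqrt K)$ and a lower bound $\Omega(d\sqrt K/M)$. Lee and Oh (2024, 2025b) gave efficient and variance-dependent algorithms whose regret is linear in $d$. Oh and Iyengar (2021) obtained $\tilde O(\kappa^{-1}\sqrt{dK\log N})$, and Han et al. (2025) and Zhang et al. (2026) removed the factor $\kappa^{-1}$. Pivots other than the outside option appear in Saha and Gaillard (2024). Our hybrids are related to exploration in dueling bandits (Saha, 2021). None of these works has state transitions.

**RL with function approximation.** The rate $\sqrt{d_\nu HK\log\mathcal N}$ is due to Agarwal et al. (2023) and Zhao et al. (2023); see He et al. (2023) for linear MDPs. We use their variance and uncertainty weights, together with a reference–advantage decomposition (Zhang et al., 2020).

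**Pointwise confidence intervals.** Levels that preserve independence come from Auer (2002) and Chu et al. (2011). Fixed-direction bounds for generalized linear models come from Li et al. (2017), and affine estimation over convex classes from Donoho (1994). Bounding a policy's uncertainty by its suboptimality follows Agarwal et al. (2014). Our treatment of exceptional states adapts the one-step-back argument for low-rank MDPs (Agarwal et al., 2020).

## 3 Problem Setting

### 3.1 Combinatorial MDPs with Preference Feedback

The state space $\mathcal S$ is countable. The items are $\mathcal I=\{a_0,\dots,a_N\}$, where $a_0$ is the outside option and the others are *real* items. An assortment is a set $A\ni a_0$ with $2\le|A|\le M+1$, where $M\le N$.

At step $h$ the agent offers $A_h$, the user picks $a_h\in A_h$, and $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. The rewards $r_h(s_h,a_h,s_{h+1})$ are nonnegative and sum to at most one on every trajectory. The initial states $s_1^1,\dots,s_1^K$ form an unknown sequence fixed in advance.

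Let $\mathcal T_hV(s,a)=\mathbb E[r_h+V(s_{h+1})\mid s,a]$. The optimal item value is $q_h^\star=\mathcal T_hV^\star_{h+1}$, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1^k).$$

### 3.2 Multinomial Logistic Preference Model

For utilities $u$, let $p_u(a\mid A)=e^{u(a)}/\sum_{b\in A}e^{u(b)}$, and let $E_{u,A}$ denote expectation under this law.

**Assumption 3.1.** The user's utilities are $u_h^\star(s,a)=\phi(s,a)^\top\theta_h^\star$. The map $\phi$ into $\mathbb R^d$ is known, $\|\phi\|_2\le1$, $\phi(s,a_0)=0$, and $\|\theta_h^\star\|_2\le B$ with $B\ge1$.

We write $E_A=E_{u^\star,A}$. Lee and Oh take $B=O(1)$; we track $B$ explicitly. The next condition is optional, and it always holds in standard MNL bandits.

**Condition 3.2.** For all $h$ and $s$, $\;q_h^\star(s,a_0)\le\max_{a\ne a_0}q_h^\star(s,a)$.

### 3.3 Function Approximation for Item Values

We are given classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal I\to[-L,L]$, with $L\ge2$, over which least-squares minimizers exist. Put $\mathcal G_h=\mathcal F_h-\mathcal F_h$.

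**Assumption 3.3.** $\mathcal T_hV\in\mathcal F_h$ for every $V:\mathcal S\to[0,1]$.

For state–item pairs $z_i$ with weights $\sigma_i$, define
$$\|g\|^2=\sum_i\frac{g(z_i)^2}{\sigma_i^2},\qquad\|g\|_+=\sqrt{\|g\|^2+1},\qquad D(z)=\sup_{g\in\mathcal G_h}\frac{|g(z)|}{\|g\|_+}.$$
Let $\nu=(KH)^{-1/2}$. The generalized Eluder dimension of $\mathcal F_h$ is the supremum of $\sum_{k\le K}\min\{1,D_k(z_k)^2/\sigma_k^2\}$ over sequences with $\sigma_k\ge\nu$, where $D_k$ uses the first $k-1$ pairs. Its average over $h$ is $d_\nu$.

We use the bonus oracle of Zhao et al. (2023). It returns a function $\bar D$ from a fixed class $\mathcal W$ with $D\le\bar D\le C_bD$, where $C_b$ is an absolute constant. Let $\mathcal N$ and $\mathcal N_b$ bound the sup-norm covering numbers of $\mathcal F_h$ and $\mathcal W$ at scale $K^{-10}$.

## 4 Algorithm

We first define three quantities.

- $n_\theta=\min\{d,\log N\}$.
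- $n_{\mathcal F}=\min\{\log\mathcal N,\log N\}$ if all $\mathcal F_h$ are convex, and $n_{\mathcal F}=\log\mathcal N$ otherwise.
- $\chi=\min\{1,e^{16B}\min\{H,M\}/M^2\}$ if Condition 3.2 is known to hold, and $\chi=1$ otherwise.

The algorithm, Pivot-VI, is in *affine mode* if $n_{\mathcal F}<\log\mathcal N$, and in *pivot mode* if $\chi<1$. Either, both or neither may apply. Fix a large absolute constant $C_1$, then a much larger one $C_0$, and set
$$\iota=\log\tfrac{2K}\delta,\quad\mu=(M+1)e^{2B},\quad\Upsilon=d^2\iota^2+\log(\mathcal N\mathcal N_b),\quad\gamma=C_0L^2\mu^4\Upsilon,$$
$$m=128,\quad\zeta=(\mu^4\gamma H)^{-1/2},\quad\tau=\tfrac{\zeta}{2mH},\quad\beta_{\mathcal F}=C_1\sqrt{n_{\mathcal F}+\iota},\quad\beta_2=C_1\sqrt{n_\theta+\iota}.$$
Let $\beta_1=C_1\sqrt\iota$ in pivot mode and $\beta_1=\beta_2$ otherwise.

We suppress level, episode and step indices when possible. All value functions vanish at step $H+1$, ties follow a fixed rule, and $[x]_a^b$ denotes clipping.

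**Step 1. Levels and sealed data.** There are levels $0,\dots,\bar\ell$, where $\bar\ell=\lfloor\log_2\sqrt K\rfloor$. In each episode they are consulted in increasing order. The first to *accept* plays its policy and keeps the trajectory.

Trajectories of level 0 are *open*. At higher levels, a fair coin marks each trajectory open or *sealed*. At a given level and step, $\mathsf O$ and $\mathsf S$ index the past open and sealed samples $(s_i,A_i,a_i,r_i,s_i')$, and $z_i=(s_i,a_i)$.

**Step 2. Crude estimates.** From its open data, each level computes $\bar D$, the maximum likelihood estimate $\tilde\theta$ over $\|\theta\|_2\le B$, and
$$\hat{\mathcal T}V\in\arg\min_{f\in\mathcal F_h}\sum_{i\in\mathsf O}\frac{(f(z_i)-r_i-V(s_i'))^2}{\sigma_i^2},\qquad\Lambda=I+\sum_{i\in\mathsf O}\sum_{a\in A_i}\phi(s_i,a)\phi(s_i,a)^\top.$$
Put $\tilde u=\phi^\top\tilde\theta$, $\;c_\phi=\sqrt\gamma\|\phi\|_{\Lambda^{-1}}$ and $c=\sqrt\gamma\bar D+c_\phi$. We write $c(s,A)$ and $c_\phi(s,A)$ for the maxima over $a\in A$.

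**Step 3. Warm-up and variance estimation.** Level 0 uses $\sigma_i=1$ and $\hat{\mathbb P}V=[\hat{\mathcal T}V-\hat{\mathcal T}0]_0^1$. It computes
$$q^0_h=[\hat{\mathcal T}V^0_{h+1}]_0^1,\qquad V_h^0=\max_AE_{\tilde u,A}q_h^0,\qquad\Gamma_h=\min\Big\{1,\max_AE_{\tilde u,A}[\hat{\mathbb P}\Gamma_{h+1}+2\mu c]\Big\}.$$
It accepts if $\Gamma_1(s_1^k)>\zeta^2$, and then plays the maximizers in $\Gamma_h$. It supplies the higher levels with
$$v_h=\big[\hat{\mathcal T}0+\hat{\mathbb P}(V^0_{h+1})^2-(\hat{\mathbb P}V^0_{h+1})^2\big]_0^2,\qquad\varsigma_h=\min\{1,|q_h^0-V_h^0|+3\mu\Gamma_h\}.$$
It also supplies $\overline V_h$, the minimum of $[V_h^0+\Gamma_h]_0^1$ over the current and earlier episodes, and $\underline V_h$, the corresponding maximum of $[V_h^0-\Gamma_h]_0^1$.

A sample of a level $\ell\ge1$ receives the weight
$$\sigma_i^2=1/H+v_h(z_i)+\gamma\Gamma_h(s_i)+\gamma\bar D(z_i),\tag{2}$$
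using the functions in force when it is collected. A pair $(s,A)$ is *regular* if $\max_{a\in A}\|\phi(s,a)\|_{\Lambda^{-1}}\le1/\gamma$. A sample is regular if $(s_i,A_i)$ was regular when collected.

**Step 4. Estimates for the next level.** Let $\bar\phi_i(\theta)$ and $\Sigma_i(\theta)$ be the mean and covariance of $\phi(s_i,\cdot)$ under the MNL law on $A_i$. With sums over regular samples only, set
$$J=\frac\Lambda\gamma+\sum_{\mathsf O}\Sigma_i(\tilde\theta),\qquad J_{\mathsf S}=\frac\Lambda\gamma+\sum_{\mathsf S}\Sigma_i(\tilde\theta),\qquad\hat\theta=\tilde\theta+J_{\mathsf S}^{-1}\sum_{\mathsf S}\big(\phi(z_i)-\bar\phi_i(\tilde\theta)\big),$$
and let $\hat u^\ell=\phi^\top\hat\theta$. In affine mode, fix $f_0\in\mathcal F_h$ and also set
$$\hat f^\ell(z)=f_0(z)+\sum_{i\in\mathsf S}\alpha_i\big(r_i+\underline V_{h+1}(s_i')-f_0(z_i)\big).$$
The vector $\alpha$ is chosen without reading the responses so that
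$$\sup_{g\in\mathcal G_h}\Big|g(z)-\sum_i\alpha_ig(z_i)\Big|\le2\bar D(z),\qquad\sum_i\alpha_i^2\sigma_i^2\le4\bar D(z)^2,\qquad|\alpha_i|\le\frac{4\bar D(z)}\gamma.\tag{3}$$
If (3) is infeasible, take $\alpha=0$. For level 0, put $\hat u^0=\hat f^0=0$.

**Step 5. Planning with a pivot.** Level $\ell\ge1$ clips $\hat u^{\ell-1}$ to $[\tilde u\pm c_\phi/4]\cap[-B,B]$ and calls the result $\bar u$. Its backup operator $\mathcal B$ is defined as follows.

- Outside affine mode, $\mathcal BV=2\hat{\mathcal T}(\frac14+\frac V2)-\hat{\mathcal T}0-\frac12$.
- In affine mode, $\mathcal BV=\bar f+\hat g$. Here $\bar f$ is $\hat f^{\ell-1}$ clipped to $[\hat{\mathcal T}\underline V_{h+1}\pm c/4]$, and $\hat g$ is the weighted least-squares fit over $2\mathcal G_h$ to $(V-\underline V_{h+1})(s_i')$, $i\in\mathsf O$.

Let $\omega(s)=e^B\varsigma(s,a_0)/M$ in pivot mode and $\omega=0$ otherwise. At a state $s$, put $\mathrm{dist}(a,b)=\|\phi(s,a)-\phi(s,b)\|_{J^{-1}}$ and
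$$w'=\min\{\tau,\ \beta_{\mathcal F}\bar D+\beta_1\varsigma\|\phi\|_{J^{-1}}\},\qquad w''_b=\min\{\tau,\ 2\beta_2\omega\,\mathrm{dist}(\cdot,b)\},$$
$$\rho=\frac{2c^2}\tau+2(\mu\Gamma+\zeta)c_\phi.$$
The previous level supplies a width $w_n^{\ell-1}$ for each size $n\in\{2,\dots,M+1\}$, starting from $w_n^0\equiv\tau$. Define
$$F_n^\pm=\mathcal BV_{h+1}^\pm\pm\big(w_n^{\ell-1}+mw'+\beta_{\mathcal F}\bar D+\mu\rho\big),$$
$$V_h^+=\min\Big\{\overline V_h+\zeta,\ \max_n\min_{b\in\mathcal I}\max_{|A|=n}E_{\bar u,A}[F_n^++mw_b'']\Big\},$$
$$V_h^-=\max\Big\{\underline V_h,\ \max_AE_{\bar u,A}F^-_{|A|}\Big\}.$$
The minimizing item $b(s,n)$ is the *pivot*, and $w_n^\ell=w'+w''_{b(s,n)}$. The level accepts if $(V_1^+-V_1^-)(s_1^k)>2^{-\ell}$ or $\ell=\bar\ell$.

**Step 6. Exploration policy.** At state $s$, let $n$ be the maximizing size in $V_h^+$. Define the spread $\mathrm{sp}(A)=n^{-2}\sum_{a,b\in A}\mathrm{dist}(a,b)$, and form three assortments of size $n$.

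1. $A_0$ maximizes $E_{\bar u,A}F_n^+$. Let $b_0\in A_0$ minimize $\sum_{a\in A_0}\mathrm{dist}(a,b_0)$.
2. $A_1$ maximizes $E_{\bar u,A}[F_n^++mw''_{b_0}]$.
3. With $j=|A_0\setminus A_1|$, the hybrid $A'$ consists of $A_0\cap A_1$, any $\lfloor j/2\rfloor$ items of $A_0\setminus A_1$, and any $\lceil j/2\rceil$ items of $A_1\setminus A_0$.

The agent offers whichever of the three has the largest spread.

## 5 Main Results

### 5.1 General Function Approximation

**Theorem 5.1.** Under Assumptions 3.1 and 3.3, with probability at least $1-\delta$, Pivot-VI satisfies
$$\mathrm{Regret}(K)\le\underbrace{C\iota\sqrt{dHK(\iota+\chi n_\theta)}}_{\text{preferences}}+\underbrace{C\sqrt{\iota(d_\nu+\iota)(n_{\mathcal F}+\iota)HK}}_{\text{item values}}+CR_0,$$
where $C$ is an absolute constant and $R_0=\mu^{11}\gamma^3H^4(d\iota+d_\nu)$.

**Discussion of Theorem 5.1.** The proof is in Appendix A. Up to logarithms, neither leading term exceeds its counterpart in (1). The preference term becomes $\tilde O(\sqrt{dHK})$ in two regimes:

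- when $N$ is polynomial, for every $M$ and $B$;
- for every $N$, when Condition 3.2 holds, $B=O(1)$ and $M\ge\min\{d,\sqrt{dH}\}$.

The improvement has two costs. First, the initial states may not react to past outcomes, a restriction shared by the $\sqrt{dK\log N}$ bandit results (see Jin, 2026). Second, $R_0$ has a lower power of $H$ than the additive terms of (1), but much higher powers of $d$, $M$ and $e^B$. Our bound therefore improves (1) only for large $K$.

### 5.2 Technical Comparisons to Related Work

**Comparison to Lee and Oh (2025a).** MNL-VQL gives every utility a confidence radius of order $\sqrt d$. In pivot mode we pay this radius only for differences from the pivot, and multiply it by an advantage of order $1/M$.

Their lower bound is recovered by Theorem 5.3 when $N$ is exponential and either $M=O(1)$ or Condition 3.2 is dropped. Their construction does not rule out our gain in $M$, because its known transition features single out the optimal item.

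**Comparison to Lee and Oh (2024).** For $H=1$ and $B=O(1)$, our preference term is $\tilde O(\sqrt{dK}+d\sqrt K/M)$. For large $M$ and $d$, this is below the $\Omega(d\sqrt K)$ lower bound they state for general rewards. That bound therefore cannot hold uniformly in $M$.

The same is true of their $\Omega(d\sqrt{K/M})$ bound for uniform rewards, where the reason is easy to see. Given $M$ copies of each item, fill half the slots with one item and half with another. The user's choice is then a duel between the two, and the loss is $O(1/M)$ times the dueling regret, which can be kept to $\tilde O(d\sqrt K)$ (Saha, 2021). Our proofs use none of these earlier lower bounds.

### 5.3 Linear MDPs with Preference Feedback

In a linear MDP, $\mathbb P_h(\cdot\mid z)=\psi(z)^\top\boldsymbol\mu_h(\cdot)$ and $\mathbb E[r_h\mid z]=\psi(z)^\top\mathbf w_h$, for a known map $\psi$ into the unit ball of $\mathbb R^{d_{\rm lin}}$. Both $\|\sum_s|\boldsymbol\mu_h(s)|\|_2$ and $\|\mathbf w_h\|_2$ are at most $\sqrt{d_{\rm lin}}$. The notation $\tilde O$ never hides $\log N$.

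**Theorem 5.2.** In linear MDPs, Pivot-VI runs in polynomial time. With probability at least $1-\delta$, its regret is
$$\tilde O\Big(\sqrt{dHK(1+\chi\min\{d,\log N\})}+\sqrt{d_{\rm lin}HK\min\{d_{\rm lin},\log 2N\}}+\mathrm{poly}(\mu,d,d_{\rm lin})H^4\Big).$$

**Theorem 5.3.** Let $N\ge2M$, $d_{\rm lin}\ge5$, and let $K$ be sufficiently large. For every algorithm, there are a linear MDP satisfying Condition 3.2 and a fixed sequence of initial states on which the expected regret is
$$\Omega\bigg(\sqrt{dHK\Big(1+\frac{\min\{H,M\}}{M^2}\min\Big\{d,\log\frac NM\Big\}\Big)}+\sqrt{d_{\rm lin}HK\min\Big\{d_{\rm lin},\log\frac NM\Big\}}\bigg).$$
If Condition 3.2 is not required, the factor $\min\{H,M\}/M^2$ can be replaced by one.

**Discussion of Theorems 5.2 and 5.3.** The proofs are in Appendices B and C. For $B=O(1)$ the bounds match up to logarithmic factors, both with and without Condition 3.2.

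The horizon enters because a user shown $M$ items declines with probability about $1/M$. Up to $M$ steps of one episode can therefore each put the whole return at stake.

## 6 Conclusion

We determined how the assortment size, the number of items and the horizon jointly govern regret in linear MDPs with MNL feedback. The upper bound extends to general value classes. Reducing the additive term and handling adaptively chosen initial states remain open.

# Appendix

## A Proof of Theorem 5.1

### A.1 Notation and Preliminaries

We assume $K\ge R_0$, since otherwise the bound is trivial. The constants $C$ in A.1 and A.2 do not depend on $C_0$ or $C_1$. We use $O(K^3)$ events, each failing with probability at most $\delta K^{-5}$, and work on their intersection.

Put $y=q_h^\star-V_h^\star$, $\;\mathrm{gap}(s,A)=-E_Ay$, and $v^\star=\mathcal T_h0+\mathrm{Var}_{\mathbb P_h}V^\star_{h+1}$. In a given episode,
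$$\Delta(\pi):=(V_1^\star-V_1^\pi)(s_1^k)=\mathbb E_\pi\sum_h\mathrm{gap}(s_h,A_h).$$

**Lemma A.1.** Let $u$ and $u'=u+\varepsilon$ take values in $[-B,B]$. Put $t=\max_A|\varepsilon|$ and $\bar x=\max_A|x|$.

(a) $1/\mu\le e^{-2B}/|A|\le p_u(a\mid A)\le e^{2B}/|A|$, and $\mathrm{Var}_{u',A}\,x\le e^{2t}\,\mathrm{Var}_{u,A}\,x$.

(b) $|E_{u',A}x-E_{u,A}x|\le t\bar x$, and $|E_{u',A}x-E_{u,A}x-\mathrm{Cov}_{u,A}(x,\varepsilon)|\le t^2\bar x$.

(c) If $x(a_0)=0$, then $\mathrm{Var}_{u,A}\,x\ge\mu^{-2}\sum_{a\in A}x(a)^2$.

*Proof.* Part (a) follows from the definition of $p_u$, which also gives $p_{u'}\le e^{2t}p_u$. For (b), the first two derivatives of $\lambda\mapsto E_{u+\lambda\varepsilon,A}x$ are $\mathrm{Cov}(x,\varepsilon)$ and $E[(x-Ex)(\varepsilon-E\varepsilon)^2]$. They are bounded by $t\bar x$ and $2t^2\bar x$. For (c), keep the pairs containing $a_0$ in $\mathrm{Var}\,x=\frac12\sum_{a,b}p_ap_b(x_a-x_b)^2$. ∎

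**Lemma A.2.**

(a) If $y(a_0)\le0$, then $E_A[y_-1\{a\ne a_0\}]\le\mathrm{gap}$, and fewer than $M$ real items have $y(a)>e^B|y(a_0)|/M$. Condition 3.2 implies $y(a_0)\le0$.

(b) If $x\ge0$ and $x(a_0)=0$, then $E_A[x|y|]\le\sqrt{\mathrm{Var}_A(x)E_Ay^2}+3\,\mathrm{gap}\cdot\max_Ax$.

(c) Every policy satisfies $\mathbb E_\pi\sum_hy^2\le6$ and $\mathbb E_\pi\sum_hv^\star\le3$.

*Proof.* Optimality gives $\sum_{a\in A}e^{u^\star(a)}y(a)\le0$ for every assortment.

(a) If $y(a_0)\le0$, this inequality also holds for $\{a_0\}$. Applying it to $\{a_0\}\cup\{a\in A:y(a)\ge0\}$ gives the first claim. Any $M$ items above the stated threshold would violate it. Under Condition 3.2, offering the best real item alone has value at least $q^\star(a_0)$.

(b) If $y(a_0)\le0$, part (a) gives $E_A[x|y|]\le|E_A[xy]|+2\,\mathrm{gap}\max_Ax$. If $y(a_0)>0$, every real item has $y<0$, so $E_A[x|y|]=|E_A[xy]|$. In both cases, $|E_A[xy]|\le|\mathrm{Cov}_A(x,y)|+\mathrm{gap}\max_Ax$.

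(c) The sequence $U_h=V_h^\star(s_h)$ is a supermartingale in $[0,1]$. Hence
$$\mathbb E\sum_h(U_{h+1}-U_h)^2=\mathbb E\sum_h\big[U_{h+1}^2-U_h^2+2U_h(U_h-U_{h+1})\big]\le2.$$
Now use $y=\mathbb E[r_h+U_{h+1}-U_h\mid s_h,a_h]$ and $\sum r_h^2\le\sum r_h\le1$. ∎

**Lemma A.3.** Let $(Y_i(x))_{i\le K}$ be martingale differences with conditional variances $b_i(x)$ and predictable bounds $|Y_i(x)|\le R_i(x)\le K^3$. Let $\iota\le t\le K$. Suppose a fixed set of at most $e^t$ indices approximates every $x$, surely within $K^{-5}$ in each $Y_i$ and $R_i$. Then, with probability at least $1-\delta K^{-5}$, for all $x$ and $k$,
$$\Big|\sum_{i\le k}Y_i\Big|\le C\sqrt{t\sum_{i\le k}b_i}+Ct\max_{i\le k}R_i+K^{-2}.$$

*Proof.* For increments bounded by $R$, Freedman's inequality gives probability at most $2e^{-t'}$ to the event that, at some time, $\sum b_i\le b$ and $|\sum Y_i|>\sqrt{2bt'}+Rt'$. Apply it to $Y_i1\{R_i\le R\}$ with $t'=Ct$, for each index in the set and all dyadic $R,\sqrt b\in[K^{-5},K^4]$. Passing to a general $x$ costs at most $K^{-2}$. ∎

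### A.2 Confidence Intervals and Good Events

**Independence.** Give each (episode, level) pair an independent coin and two independent seeds, one generating an open trajectory and one a sealed trajectory. An episode declined by levels $0,\dots,\ell$ changes none of their data. By induction on episodes, the accepted episodes, policies, weight functions, pivots and open data of level $\ell$ are therefore determined by the randomness of the lower levels and by its own coins and open seeds. This has two consequences.

- **(I1)** Given all randomness of the lower levels, everything they supply is deterministic. Level $\ell$ still follows the MDP, and each coin is independent of its trajectory given the past.
- **(I2)** Given also the coins and open seeds of level $\ell$, its sealed trajectories are independent runs of fixed policies. Given their states at step $h$, the choices at that step are independent. Given these choices too, the next states are independent.

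**Covering.** Under (I1), every regression target is specified by an episode index, at most three members of $\mathcal F_{h+1}$, one member of $\mathcal W$, the vector $\tilde\theta$, and the matrices $\Lambda^{-1/2}$ and $J^{-1/2}$.

All quantities averaged in Steps 3 and 5 are bounded by $K$. Clipping, maxima and minima are nonexpansive, so Lemma A.1(b) shows that the targets are $K^2$-Lipschitz in these parameters. In particular, $V^+$ depends on the pivot only through a minimum. Lemma A.3 thus applies with $t=O(\Upsilon)$, uniformly over $g\in\mathcal G_h$ and over all such targets with values in $[-1,2]$.

We repeatedly use the basic least-squares inequality. If the class contains the regression function and the noise is $\eta_i$, the error $g$ of the fit satisfies
$$\|g\|^2\le2\sum_ig(z_i)\eta_i/\sigma_i^2.\tag{4}$$

**Lemma A.4.** At every level, $\|\tilde\theta-\theta^\star\|_\Lambda\le\sqrt\gamma/4$. At level 0,
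$$\min\{1,c(s,A)+E_A\mathbb P\Gamma_{h+1}\}\le\Gamma_h(s)\le\min\{1,3\mu c(s,A)\}+E_A\mathbb P\Gamma_{h+1},\tag{5}$$
where the left inequality holds for all $A$ and the right for the maximizing $A$. Moreover,
$$|V^0-V^\star|\le\Gamma,\qquad\mathbb P\Gamma_{h+1}\le\mu\Gamma_h,\qquad|v-v^\star|\le6\mu\Gamma,\qquad|y|\le\varsigma\le|y|+6\mu\Gamma.$$
If level 0 declines, then $\mathbb E_\pi\Gamma_h(s_h)\le\zeta^2$ for all $\pi$ and $h$.

*Proof.* Let $x=\tilde\theta-\theta^\star$. By Lemma A.1(c), the negative log-likelihood has Hessian at least $\mu^{-2}(\Lambda-I)$. Lemma A.3 with $t=O(d\iota)$ bounds the inner product of $x$ with the score at $\theta^\star$ by $Cd\iota(\|x\|_\Lambda+1)$. Thus
$$\|x\|_\Lambda^2\le4B^2+C\mu^2d\iota(\|x\|_\Lambda+1),$$
which proves the first claim. In particular, $|\tilde u-u^\star|\le c_\phi/4$.

At level 0, (4) and Lemma A.3 give $\|g\|^2\le C(\sqrt\Upsilon\|g\|+L\Upsilon)$. So each use of $\hat{\mathcal T}$ errs by at most $c/4$, and each use of $\hat{\mathbb P}$ by at most $c/2$. Lemma A.1 gives
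$$|E_{\tilde u,A}\hat{\mathbb P}\Gamma-E_A\mathbb P\Gamma|\le c(s,A),\qquad2c(s,A)\le E_{\tilde u,A}[2\mu c]\le2\mu c(s,A),$$
and (5) follows.

Likewise, $|E_{\tilde u,A}q^0-E_Aq^\star|\le c(s,A)+E_A\mathbb P|V^0_{h+1}-V^\star_{h+1}|$. Backward induction gives $|V^0-V^\star|\le\Gamma$.

By (5), $\Gamma_h(s_h)$ is a supermartingale under every policy, which proves the last claim. Also $\min\{1,c\}\le\Gamma_h$ and $\mathbb P\Gamma_{h+1}\le\mu\Gamma_h$ for every item. The remaining bounds follow from $|q^0-q^\star|\le\min\{1,c+\mathbb P\Gamma\}$ and $|v-v^\star|\le\min\{2,2c+4\mathbb P\Gamma\}$. ∎

Call $V$ *admissible* if $\underline V_{h+1}-\zeta\le V\le\overline V_{h+1}+\zeta$. Put $\mathrm{err}=|\bar f-\mathcal T\underline V_{h+1}|$ in affine mode and $\mathrm{err}=0$ otherwise.

**Lemma A.5.** At a level $\ell\ge1$, we have $|\hat{\mathcal T}\underline V_{h+1}-\mathcal T\underline V_{h+1}|\le c/4$. If $V\in\{V^+_{h+1},V^-_{h+1}\}$ is admissible, then $|\mathcal BV-\mathcal TV|\le\beta_{\mathcal F}\bar D+\mathrm{err}$.

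*Proof.* Let $\Gamma^i$ be the function in force when sample $i$ was collected. The band $[\underline V,\overline V]$ contains $V^\star$ and only shrinks, so its current width is at most $2\Gamma^i$. By (2) and Lemma A.4, with $U=V-\underline V$,
$$\mathrm{Var}_{z_i}(r+\lambda\underline V)\le3\sigma_i^2\quad(0\le\lambda\le1),\qquad\mathrm{Var}_{z_i}U\le8\mu\Gamma_h^i(s_i)+2\zeta^2\le\frac{8\mu\sigma_i^2}\gamma.\tag{6}$$
The last term of (2) gives, for all $g\in\mathcal G_h$,
$$|g(z_i)|/\sigma_i^2\le\|g\|_+/\gamma.\tag{7}$$
Both statements hold for open and sealed samples alike, with the norm taken over the current open data.

We now apply Lemma A.3 to the sum in (4). For the noise of $r+\lambda\underline V$, with $\lambda\in\{0,\frac12,1\}$, there are only $3K$ targets under (I1). The sum is therefore at most $C\sqrt{\log\mathcal N+\iota}\,\|g\|_+$. For the noise of $U$, it is at most $C\sqrt{\mu\Upsilon/\gamma}\,\|g\|_++K^{-2}\le\|g\|_+$.

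The first claim follows. So does the second outside affine mode, since $\frac14+\frac V2\in[0,1]$ and $\mathcal TV=2\mathcal T(\frac14+\frac V2)-\mathcal T0-\frac12$.

In affine mode, $\mathbb PU=2(\mathcal T(U_+/2)-\mathcal T(U_-/2))\in2\mathcal G_h$. By convexity, $\hat g-\mathbb PU=4g$ for some $g\in\mathcal G_h$. Then (4) gives $16\|g\|^2\le8\|g\|_+$, so $|\hat g-\mathbb PU|\le8\bar D$. ∎

For a regular sample, the utilities change by at most $1/(4\sqrt\gamma)$ along the segment from $\theta^\star$ to the current $\tilde\theta$. By Lemma A.1(a), any $\theta,\theta'$ on that segment satisfy
$$(1-\gamma^{-1/2})\Sigma_i(\theta')\preceq\Sigma_i(\theta)\preceq(1+\gamma^{-1/2})\Sigma_i(\theta').\tag{8}$$

**Lemma A.6.** We have $\frac12J\preceq J_{\mathsf S}\preceq2J$. Also $\|g\|_+\le2\|g\|_{\mathsf S,+}$ for all $g\in\mathcal G_h$, where the second norm uses the sealed data. In affine mode, (3) is feasible.

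*Proof.* Let $X_i\ge0$ be determined before the coin of sample $i$ is revealed. Let $R\ge1/\gamma$ and $T=R+\sum X_i$, and suppose $\max X_i\le CLT/\gamma$. Applying Lemma A.3 to the coins, uniformly over the two families below, gives
$$\Big|\sum_{\mathsf O}X_i-\sum_{\mathsf S}X_i\Big|\le C\sqrt{L\Upsilon/\gamma}\,T+K^{-2}\le T/10.$$
So $R+\sum_{\mathsf O}X_i$ and $R+\sum_{\mathsf S}X_i$ agree within a factor $11/9$.

First take $X_i=x^\top\Sigma_i(\theta^\star)x\cdot1\{i\text{ regular}\}$ and $R=\|x\|_\Lambda^2/\gamma$, for unit vectors $x$. Regularity gives $X_i\le R/\gamma$, and (8) yields the first claim. Next take $X_i=g(z_i)^2/\sigma_i^2$ and $R=1$. The hypothesis follows from (7) and $|g|\le2L$, and the second claim results.

The last two constraints of (3) define a compact convex set. For a given $g$, put
$$\alpha_i=\frac{2\bar D(z)g(z_i)}{\sigma_i^2\|g\|_{\mathsf S,+}}.$$
By (7) this vector lies in the set, and
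$$g(z)-\sum_i\alpha_ig(z_i)\le2\bar D(z)\Big(\|g\|_{\mathsf S,+}-\frac{\|g\|_{\mathsf S,+}^2-1}{\|g\|_{\mathsf S,+}}\Big)\le2\bar D(z).$$
Since $\mathcal G_h$ is convex, the minimax theorem provides a single $\alpha$ that works for all $g$. Symmetry of $\mathcal G_h$ gives the absolute value. ∎

Let $y^\circ=y_+$ in pivot mode and $y^\circ=|y|$ otherwise. A state $s$ is *bad* for level $\ell$, at a given episode and step, if for some $a$ and $n$,
$$\min\big\{\tau,\ |\hat f^\ell-\mathcal T\underline V_{h+1}|+y^\circ|\hat u^\ell-u^\star|\big\}(s,a)>w_n^\ell(s,a).$$
The first summand is omitted outside affine mode. No state is bad for level 0.

**Lemma A.7.** For every level, episode and policy, $\tau\,\mathbb E_\pi\sum_h1\{s_h\text{ bad}\}\le K^{-1/2}$.

*Proof.* Condition as in (I2). The conclusions of Lemmas A.4 and A.6 used below are determined by the conditioning. If they fail, we count no state as bad, since that case lies outside our good event.

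*Utilities.* Put $x_0=\theta^\star-\tilde\theta$ and $Z=\sum(\phi(z_i)-\bar\phi_i(\theta^\star))$, summing over regular sealed samples. Let $\bar\Sigma_i$ be the average of $\Sigma_i$ over the segment in (8). Then
$$\hat\theta-\theta^\star=J_{\mathsf S}^{-1}\Big[Z+\sum\big(\bar\Sigma_i-\Sigma_i(\tilde\theta)\big)x_0-\Lambda x_0/\gamma\Big].$$
We have $J_{\mathsf S}\preceq2J\preceq4\Lambda$, so $\|x_0\|_{J_{\mathsf S}}\le\sqrt\gamma$. In any direction $x$, (8) and $\|x_0\|_{\Lambda/\gamma}\le1$ bound each of the last two terms by $\|x\|_{J_{\mathsf S}^{-1}}$.

The first term is a sum of independent centered variables. Their total variance is at most $2\|x\|^2_{J_{\mathsf S}^{-1}}$, and each is bounded by $2\gamma^{-1/2}\|x\|_{J_{\mathsf S}^{-1}}$. For fixed $x$ and $1\le t\le\gamma$, Bernstein's inequality gives
$$|x^\top(\hat\theta-\theta^\star)|\le C\sqrt t\,\|x\|_{J^{-1}}\quad\text{with probability at least }1-2e^{-t}.\tag{9}$$

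Fix $s$ and write $\hat\varepsilon=\hat u^\ell-u^\star$. Apply (9) to all pairs of items if $\log N\le d$, and to a $\frac12$-net of the $J^{-1}$-unit sphere otherwise. This gives $|\hat\varepsilon(a)-\hat\varepsilon(b)|\le\beta_2\mathrm{dist}(a,b)$ for all $a,b$. Outside pivot mode, taking $b=a_0$ proves
$$y^\circ(a)|\hat\varepsilon(a)|\le\beta_1\varsigma(a)\|\phi(s,a)\|_{J^{-1}}+2\beta_2\omega\,\mathrm{dist}(a,b(s,n)).\tag{10}$$

In pivot mode, also apply (9) with $t=C\iota$ to the at most $M$ pivots and to the fewer than $M$ exceptional items of Lemma A.2(a). All of these are fixed by the conditioning. This proves (10) for the exceptional items. Every other item has $y_+\le\min\{\varsigma,\omega\}$ and, with $b=b(s,n)$,
$$|\hat\varepsilon(a)|\le\beta_1\|\phi(s,b)\|_{J^{-1}}+\beta_2\mathrm{dist}(a,b)\le\beta_1\|\phi(s,a)\|_{J^{-1}}+2\beta_2\mathrm{dist}(a,b).$$
So (10) holds for all items.

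*Item values.* In affine mode, (3), (6) and Bernstein's inequality give $|\hat f^\ell-\mathcal T\underline V|(z)\le C\sqrt t\,\bar D(z)$ with probability at least $1-2e^{-t}$. Take $t=\log N+C\iota\le\gamma$ and a union bound over items. Together with (10), this shows that each fixed state is bad with probability at most $\delta K^{-7}$. This handles $s_1^k$.

*Later states.* For $\mathcal F_{h-1}$, greedily select pairs $z_j$, each with weight $\nu$, while some pair has $D>\nu$. Each selection adds one to the Eluder sum, so the process stops after at most $Hd_\nu<K$ selections. These pairs are deterministic.

For any set $E$ of states, $\mathbb P1_E=\mathcal T1_E-\mathcal T0\in\mathcal G_{h-1}$. Hence, for every $z$,
$$\mathbb P(E\mid z)\le\nu\Big(1+\nu^{-2}\sum_j\mathbb P(E\mid z_j)^2\Big)^{1/2}\le\nu+\sum_j\mathbb P(E\mid z_j).$$
When $E$ is the bad set, the last sum has expectation at most $\delta K^{-6}$. By Markov's inequality it exceeds $\nu$ with probability at most $\delta K^{-5}$. Finally, $2\tau H\nu\le K^{-1/2}$. ∎

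### A.3 Bounds for the MNL Preference Model

Fix a level $\ell\ge1$. Let $\rho(s,A)$ be $\rho$ evaluated with $c(s,A)$ and $c_\phi(s,A)$, so that $\rho(s,A)\le E_{\bar u,A}[\mu\rho]\le\mu\rho(s,A)$. Put
$$\xi(s,A)=\tfrac14\mathrm{gap}(s,A)+\tau1\{s\text{ is bad for level }\ell-1\},\qquad\mathcal J(s,A)=\mathrm{tr}\big(J^{-1}\mathrm{Cov}_A\phi\big).$$

**Lemma A.8.** Let $V\in\{V_{h+1}^+,V_{h+1}^-\}$ be admissible, and let $|x|\le\beta_{\mathcal F}\bar D+2\zeta$. Then
$$\big|E_{\bar u,A}[\mathcal BV+x]-E_A[\mathcal TV+x]\big|\le E_A[w_{|A|}^{\ell-1}+\beta_{\mathcal F}\bar D]+\rho(s,A)+\xi(s,A).$$

*Proof.* Let $\varepsilon=\bar u-u^\star$ and $t=\max_A|\varepsilon|$. The clipping intervals of Step 5 contain the true values. So clipping does not increase errors, and $\mathrm{err}\le c/2$ and $|\varepsilon|\le c_\phi/2$. The difference in the lemma equals
$$E_A[\mathcal BV-\mathcal TV]+(E_{\bar u,A}-E_A)y+(E_{\bar u,A}-E_A)(\mathcal BV+x-q^\star).$$

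Lemma A.5 bounds the first term by $E_A[\beta_{\mathcal F}\bar D+\mathrm{err}]$. Since $\varepsilon(a_0)=0$, Lemmas A.1(b) and A.2(a) bound the second by
$$E_A[y^\circ|\varepsilon|]+2t\,\mathrm{gap}+t^2\le E_A[y^\circ|\varepsilon|]+\tfrac14\mathrm{gap}+5t^2.$$
Admissibility gives $|\mathcal BV+x-q^\star|\le3(c+\mu\Gamma+\zeta)$, so the third term is at most $3t(c(s,A)+\mu\Gamma+\zeta)$.

Finally, $\mathcal E=\mathrm{err}+y^\circ|\varepsilon|$ is at most $c$. Therefore
$$\mathcal E\le\min\{\tau,\mathcal E\}+c^2/\tau\le w_{|A|}^{\ell-1}+\tau1\{s\text{ bad}\}+c^2/\tau.$$
Adding these bounds proves the lemma. ∎

**Lemma A.9.** The assortment $A$ offered in Step 6 satisfies $V_h^+(s)\le E_{\bar u,A}F_n^++\Psi$, where
$$\Psi=\min\big\{e^{2B}m\tau,\ Ce^{6B}\beta_2\omega(s)\sqrt{\mathcal J(s,A)}\big\}.$$

*Proof.* Write $R(A)=E_{\bar u,A}F_n^+$, $\;Z(A)=\sum_{a\in A}e^{\bar u(a)}$, and $t=R(A_1)+mE_{\bar u,A_1}w''_{b_0}$. Then $t\ge V_h^+(s)$ and $t\ge R(A_0)\ge R(A_1)$.

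Let $A''$ consist of $A_0\cap A_1$ and the items of $A_0\cup A_1$ missing from $A'$. It also has size $n$, and
$$Z(A')\big(R(A_0)-R(A')\big)+Z(A'')\big(R(A_0)-R(A'')\big)=Z(A_1)\big(R(A_0)-R(A_1)\big).$$
Both terms on the left are nonnegative, and $Z(A_1)\le e^{2B}Z(A')$. So each $A\in\{A_0,A_1,A'\}$ satisfies
$$t-R(A)\le e^{2B}(t-R(A_1))=e^{2B}m\,E_{\bar u,A_1}w''_{b_0}.$$
This gives the first bound in $\Psi$.

Because $a_0$ is common to all three sets, $A'$ shares at least $n/2$ items with each of $A_0$ and $A_1$. Average the inequality
$$\mathrm{dist}(a,b_0)\le\mathrm{dist}(a,a')+\mathrm{dist}(a',a'')+\mathrm{dist}(a'',b_0)$$
over $a\in A_1$, $a'\in A'\cap A_1$ and $a''\in A'\cap A_0$. For the offered $A$, this yields
$$\frac1n\sum_{a\in A_1}\mathrm{dist}(a,b_0)\le2\,\mathrm{sp}(A_1)+4\,\mathrm{sp}(A')+2\,\mathrm{sp}(A_0)\le8\,\mathrm{sp}(A).$$
By Lemma A.1(a), $E_{\bar u,A_1}\mathrm{dist}(\cdot,b_0)\le8e^{2B}\mathrm{sp}(A)$ and $\mathrm{sp}(A)^2\le2e^{4B}\mathcal J(s,A)$. The second bound follows. ∎

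### A.4 Optimism

Write $W^\ell(\pi)=\mathbb E_\pi\sum_hw^\ell_{|A_h|}(s_h,a_h)$.

**Lemma A.10.** All $V_h^\pm$ are admissible, and $V_1^+(s_1^k)\ge V_1^\star(s_1^k)-K^{-1/2}$. If level $\ell$ declines, then
$$mW^\ell(\pi)\le\tfrac54\Delta(\pi)+3\cdot2^{-\ell}\quad\text{for every }\pi.\tag{11}$$

*Proof.* If $V_{h+1}^\pm$ are admissible, Lemma A.8 gives, for $|A|=n$,
$$E_{\bar u,A}[F_n^++mw''_{b(s,n)}]\ge E_A[\mathcal TV_{h+1}^++mw_n^\ell]-\xi,\qquad E_{\bar u,A}F_n^-\le E_A\mathcal TV^-_{h+1}+\xi.$$
Backward induction yields, for every $\pi$ and from every state,
$$V_h^+\ge V_h^\pi+\mathbb E_\pi\sum_{h'\ge h}(mw^\ell-\xi),\qquad V_h^-\le V_h^\star+\tau\sup_{\pi'}\mathbb E_{\pi'}\sum_{h'\ge h}1\{s_{h'}\text{ bad}\}.$$
The truncation of $V^+$ is harmless because the first right-hand side is at most $V_h^\star+\zeta$. The second bound uses $E_Aq^\star+\mathrm{gap}/4\le V^\star$ and $\underline V\le V^\star$.

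Taking $\pi=\pi^\star$ shows $V_h^+\ge V_h^\star-\zeta$, and clearly $V_h^-\le V_h^\star+\zeta$. So admissibility propagates.

At $h=1$, Lemma A.7 bounds the bad-state terms by $K^{-1/2}\le2^{-\ell}$. Subtracting the two inequalities gives (11). ∎

Inequality (11) also holds for $\ell=0$, since $m\tau H\le1$.

**Lemma A.11.** If level $\ell\ge1$ accepts and plays $\pi$, then $\Delta(\pi)\le2X+5K^{-1/2}$, where
$$X=\mathbb E_\pi\sum_h\big[mw'+2\beta_{\mathcal F}\bar D+2\mu\rho(s_h,A_h)+\Psi\big].$$

*Proof.* Put $Y=2W^{\ell-1}(\pi)+\Delta(\pi)/4+2K^{-1/2}+X$. Unroll Lemmas A.8 and A.9 along $\pi$, using also $V_h^-\ge E_{\bar u,A_h}F_{|A_h|}^-$. With Lemma A.7, this shows that $V_1^+-V_1^\pi$ and $V_1^\pi-V_1^-$ are each at most $Y-K^{-1/2}$ at $s_1^k$.

Hence $\Delta(\pi)\le Y$. Acceptance gives $2^{-\ell}\le2Y+2K^{-1/2}$, which also covers $\ell=\bar\ell$. Level $\ell-1$ declined, so (11) implies
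$$Y\le\frac2m\Big(\frac54Y+12Y+12K^{-1/2}\Big)+\frac Y4+2K^{-1/2}+X.$$
With $m=128$, this rearranges to the claim. ∎

### A.5 Bounds on Bonuses and Proof of Theorem 5.1

Fix a level, and let it accept $K_\ell$ episodes. Write $\langle G\rangle$ for the sum of $\mathbb E_{\pi^k}\sum_hG$ over these episodes, and put $\bar d=d\iota+d_\nu$. We claim that
$$\begin{gathered}\langle\min\{1,\bar D^2/\sigma^2\}\rangle\le CH(d_\nu+\iota),\\ \big\langle\max_{a\in A}\|\phi\|^2_{\Lambda^{-1}}\big\rangle\le CHd\iota,\qquad\langle\mathcal J\,1\{\text{regular}\}\rangle\le CHd\iota.\end{gathered}\tag{12}$$

Each summand lies in $[0,1]$, and an episode is open with probability at least one half. By Lemma A.3, each bracket is at most four times the realized sum over open episodes, plus $CH\iota$.

The first realized sum is at most $C_b^2Hd_\nu$ by definition. For the other two, use $\mathrm{tr}\,G\le2\log\det(I+G)$, valid for $G\succeq0$ with $\mathrm{tr}\,G\le1$. Telescope $\log\det\Lambda$ for the second. For the third, telescope $\log\det J^\star$, where $J^\star$ is $J$ with $\theta^\star$ in place of $\tilde\theta$; by (8), $J\succeq J^\star/2$.

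**Level 0.** Lemma A.1(a) and (12) give $\langle\min\{1,c(s,A)^2\}\rangle\le C\mu\gamma H\bar d$. By (5) and Cauchy–Schwarz,
$$K_0\zeta^2\le3\mu\sqrt{K_0H\cdot C\mu\gamma H\bar d}.$$
Hence $K_0\le CR_0$, which bounds the regret of level 0.

Now fix $\ell\ge1$, with regret $\mathrm{Reg}_\ell=\langle\mathrm{gap}\rangle$. Level 0 declined all these episodes, so $\langle\Gamma^2\rangle\le\langle\Gamma\rangle\le K_\ell H\zeta^2$.

**Item values.** By (2), $\bar D^2/\sigma^2\le1$. Lemmas A.2(c) and A.4 give $\langle\sigma^2\rangle\le5K_\ell+\gamma\langle\bar D\rangle$. Since $\langle\bar D\rangle^2\le\langle\sigma^2\rangle\langle\bar D^2/\sigma^2\rangle$,
$$\langle\bar D\rangle\le C\sqrt{(d_\nu+\iota)HK_\ell}+C\gamma H\bar d.$$

**Irregular pairs.** We always have $mw'+\Psi\le1$. By (12), $\langle1\{\text{irregular}\}\rangle\le C\gamma^2Hd\iota$.

**Regular pairs.** Let $x=\|\phi\|_{J^{-1}}$. Then $\mathrm{Var}_A\,x\le\mathcal J$, and $\max_Ax\le\min\{\gamma^{-1/2},\mu\sqrt{\mathcal J}\}$ by regularity and Lemma A.1(c). Lemmas A.2(b) and A.4 give
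$$E_A[\varsigma x]\le\sqrt{\mathcal JE_Ay^2}+3\gamma^{-1/2}\mathrm{gap}+6\mu^2\Gamma\sqrt{\mathcal J}.$$
We have $3m\beta_1\le\sqrt\gamma/4$. So Cauchy–Schwarz, (12) and Lemma A.2(c) yield
$$m\beta_1\langle\varsigma x\,1\{\text{regular}\}\rangle\le C\beta_1\sqrt{d\iota HK_\ell}+\tfrac14\mathrm{Reg}_\ell.$$

In pivot mode, $\varsigma(s,a_0)^2\le\min\{1,\,2\mu E_Ay^2+72\mu^2\Gamma\}$, so
$$\langle\omega^2\rangle\le Ce^{4B}K_\ell\min\{H,M\}/M^2.$$
Consequently $\langle\Psi1\{\text{regular}\}\rangle\le C\beta_2\sqrt{\chi d\iota HK_\ell}$. Outside pivot mode, $\Psi=0$.

**Remainder.** Since $\sigma^2\le CL\gamma$, (12) gives $\langle c(s,A)^2\rangle\le C\mu L\gamma^2H\bar d$ and $\langle c_\phi(s,A)^2\rangle\le C\gamma Hd\iota$. Using $\mu^4\gamma H\zeta^2=1$,
$$\mu\langle\rho(s,A)\rangle\le C\mu^4L\gamma^{5/2}H^{5/2}\bar d+C\sqrt{d\iota HK_\ell}.$$

**Conclusion.** Insert these bounds in Lemma A.11 and absorb $\frac12\mathrm{Reg}_\ell$. As $L\iota\le\sqrt\gamma$, we obtain
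$$\mathrm{Reg}_\ell\le C(\beta_1+\sqrt\chi\beta_2)\sqrt{d\iota HK_\ell}+C\beta_{\mathcal F}\sqrt{(d_\nu+\iota)HK_\ell}+CR_0/\iota.$$
In either mode, $\beta_1+\sqrt\chi\beta_2\le C\sqrt{\iota+\chi n_\theta}$. There are at most $\iota$ levels $\ell\ge1$, so $\sum_\ell\sqrt{K_\ell}\le\sqrt{\iota K}$. Summing over levels proves the theorem. ∎

## B Proof of Theorem 5.2

Take $\mathcal F_h=\{\psi^\top w:\|w\|_2\le2\sqrt{d_{\rm lin}}\}$. This class is convex and satisfies Assumption 3.3 with $L=2\sqrt{d_{\rm lin}}$. Its uncertainty function is exactly
$$D(z)=\|\psi(z)\|_{G^{-1}},\qquad G=\frac I{16d_{\rm lin}}+\sum_i\frac{\psi(z_i)\psi(z_i)^\top}{\sigma_i^2},$$
so we take $\bar D=D$. The log-determinant argument gives $d_\nu=\tilde O(d_{\rm lin})$. Covering vectors and matrices gives $\log\mathcal N=\tilde O(d_{\rm lin})$ and $\log\mathcal N_b=\tilde O(d_{\rm lin}^2)$. Theorem 5.1 now gives the regret bound.

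For the running time, all fits are convex programs over Euclidean balls. Let $G_{\mathsf S}$ be the sealed analogue of $G$. Lemma A.6 gives $\|\psi\|_{G_{\mathsf S}^{-1}}\le2D$. By Cauchy–Schwarz and (2), the ridge coefficients $\alpha_i=\psi(z)^\top G_{\mathsf S}^{-1}\psi(z_i)/\sigma_i^2$ then satisfy (3).

Value functions are evaluated only at observed states. Each evaluation takes $O(MN)$ assortment optimizations per level. Each optimization is a linear-fractional program over the integral polytope $\{x\in[0,1]^N:\sum_ax_a=n-1\}$, and so reduces to a linear program (Davis et al., 2013). ∎

## C Proof of Theorem 5.3

### C.1 Construction of Transitions and Rewards

The states are *idle*, *dead*, and $G$ *active* states. Let $P_0$ put mass $\lambda/G$ on each active state and mass $1-\lambda$ on the idle state. Initial states are drawn independently from $P_0$.

The chosen item *kills* the process with some probability, sending it to the dead state. Otherwise the next state is drawn from $P_0$. In the idle state no item kills, and in the dead state every item does. The only reward is $1$, paid if the process is alive after step $H$.

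Each step $h$ and active state $j$ has a hidden vector $v_{h,j}\in\{\pm1\}^n$. We use four families of instances, each with a slope $g$ and a small perturbation $\epsilon$, and set $\lambda=\min\{1,1/(2Hg)\}$.

### C.2 Construction of the Four Families

In families (i)–(iii), each real item has a label $x\in\{\pm1\}^n$. Every label has at least $M$ copies, as in Chen et al. (2020). Put
$$n=\min\{d',\lfloor\log_2(N/M)\rfloor\},\qquad G=\lfloor d'/n\rfloor,$$
where $d'=d$ in (i) and (ii), and $d'=d_{\rm lin}-2$ in (iii).

The *guess* of an assortment $A$ is the label of a uniformly random real item in it. Let $\mathrm{ham}(A)$ be the expected fraction of coordinates in which the guess differs from $v=v_{h,j}$. Let $W$ be the sum of $e^{u^\star(a)}$ over the real items of $A$, and $\bar W$ the average.

**(i)** The utilities are $\epsilon x^\top v/n$, only the outside option kills, and $g=1/M$. The kill probability is $1/(1+W)\ge1/(1+M\bar W)$. Its minimum is $1/(1+Me^\epsilon)$.

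**(ii)** The utilities are $-\epsilon x^\top v/n$, exactly the real items kill, and $g=1$. The kill probability is $W/(1+W)\ge\bar W/(1+\bar W)$. Its minimum is $e^{-\epsilon}/(1+e^{-\epsilon})$.

**(iii)** All utilities vanish and $g=1$. Label $x$ kills with probability $\frac12-\epsilon x^\top v/n$, and the outside option kills with probability $\frac12$. With $t$ real items, the kill probability is $\frac12-\frac t{t+1}\epsilon(1-2\,\mathrm{ham}(A))$.

**(iv)** Here $M\ge2$, $n=1$, $G=d$ and $g=1$. Item $a_1$ has utility $\epsilon v$ and never kills. All other utilities vanish. Item $a_2$ kills with probability $\frac12$, and every remaining item, including $a_0$, always kills.

In (iv), the kill probabilities of $\{a_0,a_1\}$ and $\{a_0,a_1,a_2\}$ differ by
$$\frac{1-e^{\epsilon v}}{2(1+e^{\epsilon v})(2+e^{\epsilon v})},$$
and every other assortment is worse by a constant. The guess is $+1$ for $\{a_0,a_1\}$ and $-1$ otherwise.

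For small $\epsilon$, these formulas give three properties in every family, with absolute constants $c,C>0$.

1. The minimum kill probability at an active state is at most $g$.
2. An assortment $A$ exceeds this minimum by at least $cg\epsilon\,\mathrm{ham}(A)$.
3. Flipping one coordinate of $v_{h,j}$ affects only visits to $(h,j)$, and contributes KL divergence at most $C\epsilon^2/n^2$ per visit.

Property 3 holds because the flip changes utilities, or kill probabilities near $\frac12$, by at most $2\epsilon/n$. Families (i), (iii) and (iv) satisfy Condition 3.2.

The utilities are realized by features $e_j\otimes x/\sqrt n$ (by $e_j$ for $a_1$ in (iv)), with $\|\theta_h^\star\|_2\le\epsilon\sqrt G$. For the transitions, let $p^0$ be the kill probability at $\epsilon=0$, and take
$$\psi=\tfrac1{\sqrt2}\big(1-p^0,\ p^0,\ e_j\otimes x/\sqrt n\big).$$
The last block is zero except for real items at active states in (iii). Transitions and mean rewards are linear in $\psi$, with squared parameter norms at most $4+8\epsilon^2G$. All norm constraints hold once $8\epsilon^2G\le1$, and neither feature map depends on the hidden signs.

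### C.3 Proof of Theorem 5.3

Fix an episode and condition on the earlier ones. Let $p_h$ be the learner's probability of being killed at step $h$ given survival so far, and let $p_h^\star$ be its minimum. By Property 1, the optimal value is $\prod_h(1-p_h^\star)\ge\frac12$. The learner's value is at most $\exp(-\sum_h(p_h-p_h^\star))$ times this.

By Property 2 and $g\lambda H\le1$, the expected regret of the episode is at least
$$\frac14\min\Big\{1,\sum_h(p_h-p_h^\star)\Big\}\ge c\,g\epsilon\frac\lambda G\sum_{h,j}\mathbb E[\mathrm{ham}(A_h)\mid s_h=j].$$

Consider two instances that differ in one coordinate of $v_{h,j}$. The expected number of visits to $(h,j)$ is at most $K\lambda/G$. Choose $\epsilon=c'n\sqrt{G/(K\lambda)}$ for a small constant $c'$. For large $K$, this meets all the smallness requirements above. By Property 3 and Pinsker's inequality, the two laws of the history are within total variation $\frac12$.

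Given the earlier episodes and $s_h=j$, the guess has the same law in both instances, because they agree before step $h$. So the two probabilities of guessing that coordinate wrongly sum to at least $\frac12$. Under uniformly random signs, each term $\mathbb E[\mathrm{ham}(A_h)\mid s_h=j]$ therefore averages at least $\frac14$. The total expected regret is
$$\Omega(Kg\epsilon\lambda H)=\Omega\Big(\sqrt{Gn^2\,HK\min\{g^2H,g\}}\Big).$$
Some fixed choice of signs and initial states attains this average.

Since $Gn\ge d'/2$ in (i)–(iii), the four families give, in order,
$$\frac{\sqrt{dnHK\min\{H,M\}}}M,\qquad\sqrt{dnHK},\qquad\sqrt{d_{\rm lin}nHK},\qquad\sqrt{dHK}.$$
For $M=1$, family (i) already gives the last bound. The largest of (i), (iii) and (iv) proves the first assertion of the theorem. Adding (ii) proves the second. ∎
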